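# UrnFinger: Single-Hash & Asymptotically Optimal Jaccard Estimation among OR Fingerprints

Claude

*Autonomous unpublished manuscript*

**Abstract**—GoldFinger hashes each item of a set to one of $b$ bits, and estimates the Jaccard index $J$ of two sets whose union has $\ell$ items to within $O(\ell/b)$. We present *UrnFinger*, which keeps the bit array and the comparison by one AND and one bit count, but draws its hash function from a Pólya urn. With fully random hashing and $\ell\le\ell_{\max}$, its error is $O\big(\sqrt{(1-J)L/K}+L/\min(K,\ell)\big)$ with probability $1-\delta$, where $L=\ln(7/\delta)$ and $K=\Theta(b/\ln(2+\ell_{\max}/b))$ is at least 4. We then determine the best accuracy of any fingerprint that is merged by bitwise OR. For a universe of $m$ items, the best guarantee on the mean squared error that is proportional to $1-J$ is $(1+o(1))(1-J)/K$, where now $K\ln(1+m/K)=b$. This holds as $K\to\infty$ with $b/m$ bounded away from 1, and UrnFinger attains it. For small $\varepsilon$ and $\delta$, we also show that error $\varepsilon$ with probability $1-\delta$, on unions of $T=\varepsilon^{-2}\ln(1/\delta)$ to $\ell_{\max}\ge100T$ items, takes $\Theta(T\ln(\ell_{\max}/T))$ bits in this class.

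**Index Terms**—KNN graphs, fingerprint, Jaccard index, lower bounds

## 1 Introduction

Building a K-Nearest-Neighbor (KNN) graph requires many similarity computations between user profiles. *GoldFinger*, due to Guerraoui, Kermarrec, Niot, Ruas and Taïani [11], makes them cheap by replacing each profile with a *Single Hash Fingerprint* (SHF), an array of $b$ bits in which every item sets one bit. An insertion writes one bit, a union is a bitwise OR, and a comparison is a bitwise AND followed by a bit count.

The accuracy guarantee of GoldFinger is much weaker than its speed. Theorem 1 of [11] bounds the error by $O(\kappa/\ell)$, where $\kappa$ counts the collisions among the $\ell$ items of the two profiles. Theorem 2 of [11] then shows that $\kappa/\ell$ is unlikely to be much larger than $\ell/(2b)$. The resulting bound grows linearly with $\ell$, and is void once $\ell$ exceeds $2b$.

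In this paper, we ask how accurate such a bit array can be when both the hash function and the estimator are free. We call *OR fingerprint* any bit array for which unions are computed by OR, even if an item sets many bits. Our contributions are as follows.

1. We introduce *UrnFinger*, an SHF with a non-uniform hash function and an explicit estimator. For unions of at most $\ell_{\max}$ items, we prove a tail bound that depends only logarithmically on $\ell_{\max}$. When $\ell_{\max}\le b$, it contains the probabilistic guarantee of [11] up to constant factors (Theorem 1).
2. We find the exact asymptotic trade-off between length and accuracy over all OR fingerprints and all estimators, for mean squared error normalized by the Jaccard distance. With $m$ items and $b$ bits, the optimum is $(1+o(1))/K$, where
$$K\ln(1+m/K)=b,$$
provided that $K\to\infty$ and $b/m$ stays away from 1. One hash per item suffices to reach it (Theorems 2 and 3).
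3. For small additive error and small failure probability on large profiles, we determine the optimal length of an OR fingerprint up to a constant factor (Theorem 4).

We review earlier work (Sec. 2), describe and analyze UrnFinger (Sec. 3), prove its optimality (Sec. 4), consider two extensions (Sec. 5), and conclude (Sec. 6).

## 2 Related work

A first way to improve an SHF is to keep uniform hashing and correct for collisions, as Swamidass and Baldi do [21]. *BinSketch* [20] analyzes such a correction for sets of at most $\psi$ items. At constant confidence, it obtains intersection sizes within $O(\sqrt\psi)$ from about $\psi^{3/2}$ bits, and its authors ask for a tighter analysis and for a lower bound. Clarkson et al. [4] study intersections of Bloom filters. No correction can overcome saturation, however: under uniform hashing, a set of $2b\ln b$ items fills the array with probability at least $1-1/b$.

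Non-uniform hashing avoids saturation. The idea goes back to Flajolet and Martin [9], and also underlies *multiresolution bitmaps* [7]. Lang's *ICON* estimator [15] reads a cardinality from a bit count through a lookup table, with an informal error analysis. With inclusion–exclusion, these bitmaps already give Jaccard error $\varepsilon$ at constant confidence from $O(\varepsilon^{-2}\log\ell_{\max})$ bits. They are the closest earlier constructions. We add a tail bound that adapts to $J$, an exact constant at every compression ratio $b/m<1$, and matching lower bounds.

The link between accuracy and the probability that an item changes a sketch is central to the martingale estimators of Cohen [5] and Ting [22]. The *S-bitmap* [3] tunes this probability to obtain a uniform relative error, and *Recordinality* [12] uses an unbiased estimator that is exponential in a count. We borrow from both ideas. These sketches depend on the order of insertion and cannot be merged, whereas the exchangeable urns of [1], [8], [19] give us the same kind of control with a fixed hash function.

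Other sketches give up merging by OR. *One-bit minwise hashing* [16] has variance $(1-J^2)/b$ for all set sizes, but its signatures cannot be merged. *SetSketch* [6] merges multi-bit registers by maxima. Entropy coding can also shorten a bitmap, and the limits of compact encodings are studied for cardinality estimation in [14], [18]. Our lower bounds do not apply to these representations.

Finally, Pagh, Stöckel and Woodruff [17] prove lower bounds for arbitrary summaries of set intersections, where the cost of OR-merging does not appear. An OR fingerprint is also a non-adaptive group test, and Bshouty et al. [2] show that $\Omega(\log m)$ tests are needed to estimate a cardinality within a constant factor. We know of no earlier bound for Jaccard estimation that combines this logarithm with the dependence on accuracy and confidence.

## 3 Problem, Intuition, and Approach

### 3.1 Notations and problem definition

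Profiles are subsets of a universe $I$ of $m$ items. For two profiles $P_1,P_2$ with a non-empty union, we write
$$\ell=|P_1\cup P_2|,\qquad a_j=\ell-|P_j|,\qquad d=a_1+a_2,\qquad D=d/\ell=1-J .$$

An *OR fingerprint* of length $b$ is a random map $F:I\to\{0,1\}^b$, with an arbitrary joint law, extended to profiles by $F(P)=\bigvee_{x\in P}F(x)$. An *estimator* is any function of $F(P_1)$, $F(P_2)$ and the random seed, which includes the map $F$. The profiles are fixed before the seed is drawn. As in [11], we assume ideal randomness and do not count the seed in the length.

An SHF is the case where each $F(x)$ has a single 1. Let $c_j$ be the number of ones in $F(P_j)$. The number of ones in $F(P_1\cup P_2)$ is
$$c=c_1+c_2-\|F(P_1)\text{ AND }F(P_2)\|_1 .$$
With $X_j=c-c_j$, GoldFinger's estimate of $D$ is
$$\widehat D=(X_1+X_2)/c. \tag{1}$$

### 3.2 Intuition

The following heuristic guides both the construction and the lower bounds. Suppose that a new item changes the fingerprint of an $n$-item profile with probability $q_n$. If we add $d\ll n$ items, we notice about $q_nd$ of them. We can thus estimate $d$ with variance about $d(1/q_n-1)$, and $D\approx d/n$ with variance about $D(1/q_n-1)/n$.

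To keep this variance below $D/K$ at every size, we need $q_n\ge K/(K+n)$. Each bit flips only once, so
$$b\ge\sum_{n<m}q_n\gtrsim K\ln(1+m/K).$$
The probability $K/(K+n)$ is exactly that of opening a new table in the Chinese restaurant process. This suggests using the tables as bits.

### 3.3 UrnFinger and urn hashing

**The hash function:** Fix $K\ge4$ and $\sigma\in\{0,K/b\}$. When $i$ items have been hashed onto $C$ bits, the next item goes to
$$\text{a new bit with probability }\frac{K-\sigma C}{K+i},\qquad\text{a given bit holding }n\text{ items with probability }\frac{n+\sigma}{K+i}. \tag{2}$$
Write $y^{\overline k}=y(y+1)\cdots(y+k-1)$. A partition of $i$ items into blocks of sizes $n_1,\dots,n_C$ then has probability
$$\frac{1}{K^{\overline i}}\prod_{j=0}^{C-1}(K-\sigma j)\prod_{j=1}^{C}(1+\sigma)^{\overline{n_j-1}} .$$
This does not depend on the order of the items. We may therefore analyze any set of items as if they had been hashed first, in any order we like.

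The *bounded* variant takes $\sigma=K/b$ and never uses more than $b$ bits. It amounts to drawing $b$ weights from the Dirichlet law with all parameters $\sigma$, and hashing items independently according to these weights [1], [19].

The *open* variant takes $\sigma=0$. Each item either opens a bit or copies the hash of a uniformly chosen earlier item, so the table of hash values is built in $O(m)$ steps. The length is a sum of independent Bernoulli variables, with mean between $K\ln(1+m/K)$ and $K\ln(1+m/K)+1$.

**The estimator:** We tabulate
$$M(C)=\prod_{j=0}^{C-1}\Big(1-\frac1{\max(K-\sigma j,\,K/2)}\Big)$$
and return $\widetilde J=\max(0,1-\widetilde D)$, where
$$\widetilde D=\frac{2-M(c)/M(c_1)-M(c)/M(c_2)}{1-M(c)}. \tag{3}$$
A comparison thus costs one AND, one bit count, and a constant number of lookups and arithmetic operations.

**The link with GoldFinger:** In the open variant, with $z=1-1/K$, Eq. (3) becomes
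$$\widetilde D=\frac{(1-z^{X_1})+(1-z^{X_2})}{1-z^{c}},$$
which tends to (1) as $z\to1$.

### 3.4 Formal analysis of the Jaccard estimator

Put $N=K+\ell-1$ and
$$\hat a_j=N\Big(1-\frac{M(c)}{M(c_j)}\Big),\qquad \hat d=\hat a_1+\hat a_2,\qquad \hat\ell=N\big(1-M(c)\big).$$
Then $\widetilde D=\hat d/\hat\ell$. Clipping cannot increase the error, so
$$|\widetilde J-J|\le\min\big(1,\ |\hat d-D\hat\ell|/\hat\ell\big). \tag{4}$$

Let $P\subseteq P_1\cup P_2$ omit $a$ items of the union. Insert the union starting with $P$, and let $C_i$ count the bits set after $i$ insertions. For $\ell-a\le i\le\ell$, define
$$r_i=M(C_i)/M(C_{\ell-a})\le1,\qquad Z_i=(K+i-1)\,r_i .$$
The process starts at $N-a$. It ends at $N-\hat a_j$ if $P=P_j$, and at $N-\hat\ell$ if $P=\emptyset$.

**Lemma 1.** *Let $w_i=(i+\sigma C_i)/(K-\sigma C_i)$. Whenever $\sigma C_i\le K/2$, the increment $Z_{i+1}-Z_i$ has conditional mean $0$, conditional variance $r_i^2w_i$, and absolute value at most $\max(1,w_i)$.*

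*Proof.* Let $\xi$ indicate that the next item opens a bit. By (2), its conditional mean is $\pi=(K-\sigma C_i)/(K+i)$. We have $r_{i+1}=r_i\big(1-\xi/(K-\sigma C_i)\big)$, hence $Z_{i+1}-Z_i=r_i(1-\xi/\pi)$. The claims follow from $1/\pi-1=w_i$. □

Our first result holds for any universe.

**Theorem 1.** *Consider the bounded variant with $4\le K\le b$, and two profiles such that*
$$1+K\ln(1+\ell/K)\le b/4. \tag{5}$$
*Let $s=\min(K,\ell)$. For every $0<\varepsilon\le1$,*
$$\mathbb P\big[|\widetilde J-J|>\varepsilon\big]\le7\exp\left(-\frac{\varepsilon s}{32}\ln\Big(1+\frac{\varepsilon K}{4s\max(D,\varepsilon)}\Big)\right). \tag{6}$$
*In particular, with probability at least $1-\delta$ and $L=\ln(7/\delta)$,*
$$|\widetilde J-J|\le16\sqrt{(1-J)L/K}+256\,L/s. \tag{7}$$

*Proof.* Write $D'=\max(D,\varepsilon)$, and write the right side of (6) as $7e^{-E}$. Note that $E\le K/128\le b/12$.

By (2), $c$ is stochastically dominated by a sum of independent Bernoulli variables with means $K/(K+i)$, $0\le i<\ell$. This sum has mean at most $b/4$ by (5). Chernoff's bound gives $\mathbb P[c>b/2]\le e^{-b/12}\le e^{-E}$.

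Stop each of the three processes $Z$ as soon as $C_i>b/2$. This has no effect when $c\le b/2$. Before stopping, $w_i\le4\ell/K$, because $\sigma\le1$ and $C_i\le i$. By Lemma 1, the stopped processes are martingales with increments bounded by $\beta=4\ell/s$. Their total conditional variance is at most $W=4D'\ell^2/K$ for $\hat a_j$, and at most $W=4\ell^2/K$ for $\hat\ell$.

Freedman's inequality [10] states that such a martingale ends at distance $x$ or more from its start with probability at most $2\exp(-(W/\beta^2)\,\phi(\beta x/W))$, where $\phi(y)=(1+y)\ln(1+y)-y$. As $\phi(y)\ge\frac y2\ln(1+y)$, this is at most
$$2\exp\Big(-\frac{x}{2\beta}\ln\Big(1+\frac{\beta x}{W}\Big)\Big).$$
Take $x=\varepsilon\ell/4$ for $\hat a_1$ and $\hat a_2$, and $x=\varepsilon\ell/(4D')$ for $\hat\ell$. Each of the three probabilities is then at most $2e^{-E}$.

Outside these four events, $\hat\ell\ge3\ell/4$ and
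$$|\hat d-D\hat\ell|\le|\hat d-d|+D|\hat\ell-\ell|\le3\varepsilon\ell/4 .$$
With (4), this proves (6). Finally, $\ln(1+y)\ge\frac12\min(y,1)$ gives $E\ge\frac1{256}\min(\varepsilon^2K/D,\ \varepsilon s)$, which yields (7). □

**Choosing $K$:** Let $\Lambda=\ln(2+\ell_{\max}/b)$ and $K=b/(30\Lambda)$, and assume that $K\ge4$. For all $\ell\le\ell_{\max}$,
$$K\ln(1+\ell/K)\le K\big(\Lambda+\ln(30\Lambda)\big)\le0.18\,b,$$
so (5) holds.

As an example, take $\ell_{\max}=b$, so that $K=\Theta(b)$. For $\varepsilon=t\ell/b$, the exponent in (6) is $\Omega\big((\ell^2/b)\,t\ln(1+t)\big)$. When $t\ge2$, this is the order of the exponent in Theorem 2 of [11]. Unlike that theorem, (6) remains useful down to errors of order $\sqrt{(1-J)/b}+1/\ell$.

We now compute the leading constant for the open variant.

**Theorem 2.** *In the open variant, as $K\to\infty$, uniformly over all universes and all pairs of profiles,*
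$$\mathbb E(\widetilde J-J)^2\le(1+o(1))\,\frac{1-J}{K}.$$

*Proof.* The estimate is exact if $D=0$ or $\ell=1$. We may thus assume that $\ell\ge2$ and $D\ge1/\ell$. Any term $o(1/(K\ell))$ is then negligible.

*Step 1: second moments.* Since $\sigma=0$, the processes $Z$ are martingales, so $\mathbb E\hat a_j=a_j$ and $\mathbb E\hat\ell=\ell$. Let $V_j=\operatorname{Var}\hat a_j$, $V=\operatorname{Var}\hat\ell$ and $\rho=(K-1)/N$. By Lemma 1, each variance is a sum of terms $\mathbb E[r_i^2]\,i/K$. For $P=\emptyset$ we have $\mathbb E r_i^2\le\mathbb E r_i=(K-1)/(K+i-1)$, so $i\,\mathbb E r_i^2\le\min(i,\rho\ell)$. Hence
$$V_j\le a_j\ell/K,\qquad V\le\min(\tfrac12,\rho)\,\ell^2/K. \tag{8}$$

The events that successive items open a bit are independent, so $c_j$ and $\hat a_j$ are independent. From $N-\hat\ell=z^{c_j}(N-\hat a_j)$ we get
$$\operatorname{Cov}(\hat a_j,\hat\ell)=\mathbb E[z^{c_j}]\,V_j=\frac{K-1}{N-a_j}V_j\ge\rho V_j. \tag{9}$$

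For the last covariance, note that the partition of $P_1\cup P_2$ has the law of the cycles of a random permutation, drawn with probability $K^{\#\text{cycles}}/K^{\overline\ell}$. The variable $X_j$ counts the cycles contained in $A_j=(P_1\cup P_2)\setminus P_j$.

Expand $z^{X_1+X_2}=(1-1/K)^{X_1+X_2}$ as a sum over subsets of these cycles. Group the terms by the sets $S_1\subseteq A_1$ and $S_2\subseteq A_2$ that the selected cycles cover. A selected cycle has weight $K\cdot(-1/K)=-1$. The sum of $y^{\#\text{cycles}}$ over the permutations of $k$ items is $y^{\overline k}$, and $(-1)^{\overline k}=0$ for $k\ge2$. Therefore
$$\mathbb E z^{X_1+X_2}=\sum_{S_1,S_2}(-1)^{\overline{|S_1|}}(-1)^{\overline{|S_2|}}\,\frac{K^{\overline{\ell-|S_1|-|S_2|}}}{K^{\overline\ell}}=1-\frac{a_1+a_2}{N}+\frac{a_1a_2}{N(N-1)} .$$
Since $\mathbb E z^{X_j}=1-a_j/N$, it follows that
$$\operatorname{Cov}(\hat a_1,\hat a_2)=\frac{a_1a_2}{N-1}\le\frac{D^2\ell^2}{4(N-1)}. \tag{10}$$

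For $K\ge4$ and $\ell\ge2$, we have $K/(2(N-1))\le\min(\frac12,\rho)$. Combining (8)–(10),
$$\mathbb E(\hat d-D\hat\ell)^2\le(1-2D\rho)(V_1+V_2)+\min(1,2\rho)\,D^2\ell^2/K .$$
If $2D\rho\le1$, we use $V_1+V_2\le D\ell^2/K$. Otherwise we drop the first term. In both cases,
$$\mathbb E(\hat d-D\hat\ell)^2\le D\ell^2/K. \tag{11}$$

*Step 2: the case $\ell\ge K^{1/6}$.* Let $\mu=\mathbb Ec\ge K\ln(1+\ell/K)$ and $\eta=K^{-1/20}$. The function $y\mapsto1-z^y$ is increasing and concave, and vanishes at $0$. If $c\ge(1-\eta)\mu$, this gives
$$\hat\ell\ge(1-\eta)N(1-z^\mu)\ge(1-\eta)\,\mathbb E\hat\ell=(1-\eta)\ell .$$
By (4), (11) and Chernoff's bound,
$$\mathbb E(\widetilde J-J)^2\le\frac{D}{(1-\eta)^2K}+e^{-\eta^2\mu/2}.$$
If $\ell\le K$, then $\mu\ge\ell/2$ and the last term is at most $\exp(-K^{1/15}/4)$. If $\ell>K$, it is at most $(1+\ell/K)^{-K^{9/10}/2}$. Both are $o(1/(K\ell))$.

*Step 3: the case $\ell<K^{1/6}$.* For $0\le k\le\ell$ we have $K(1-z^k)=k(1+O(\ell/K))$. So $\widetilde D=\widehat D+O(\ell/K)$, with $\widehat D$ as in (1). Since $(\ell/K)^2=o(1/(K\ell))$, it suffices to bound $\mathbb E(\widehat D-D)^2$.

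Without collisions, $\widehat D=D$. The number $\ell-c$ of collisions is a sum of independent Bernoulli variables with total mean at most $\ell^2/K$. It is thus at least 2 with probability at most $\ell^4/K^2=o(1/(K\ell))$.

A given pair of items forms the only collision with probability at most $1/K$. In that event, $(\ell-1)|\widehat D-D|$ equals $D$ if both items lie in $P_1\cap P_2$, equals $1+J$ if one lies in $A_1$ and the other in $A_2$, and equals $J$ otherwise. With $u=\ell-d$, the squares of these values, summed over all pairs, give
$$\binom u2D^2+\left[\binom\ell2-\binom u2\right]J^2+a_1a_2(1+2J)=D\Big(u^2-\frac u2\Big)+a_1a_2\,\frac{d+3u}{\ell}.$$
If $d=1$, then $a_1a_2=0$ and the sum is at most $Du^2=D(\ell-1)^2$. If $d\ge2$, the sum is at most
$$D\big(u^2+\tfrac34du+\tfrac14d^2\big)\le D(u+d-1)^2=D(\ell-1)^2 .$$
Hence $\mathbb E(\widehat D-D)^2\le D/K+o(1/(K\ell))$. □

## 4 Optimality Results

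### 4.1 Visible items

Fix any OR fingerprint of length $b$ on $m$ items. Let $Q$ be a uniformly random set of $n$ items, and let $R=m-n$. Call an item $x\notin Q$ *visible* if $F(Q\cup\{x\})\ne F(Q)$. Let $v$ be the number of visible items, and let $q_n=\mathbb Ev/R$.

If all items are inserted in random order, $q_n$ is the probability that insertion $n+1$ changes the array. The array changes at most $b$ times, so
$$\sum_{n=0}^{m-1}q_n\le b. \tag{12}$$

Our hard pairs have the form $(Q,\,Q\cup A)$ with $A\subseteq I\setminus Q$. The seed, the set $Q$ and the visible items of $A$ together determine both fingerprints. We call these data the *view*.

### 4.2 The exact trade-off

We first turn the heuristic of Section 3.2 into a proof. The beta prior below is the classical tool for minimax estimation in finite populations [13].

**Lemma 2.** *Fix $\gamma>0$, and let $K\to\infty$ with $m\ge\gamma K$. If an OR fingerprint and an estimator satisfy $\mathbb E(\widetilde J-J)^2\le(1-J)/K$ for all pairs, then*
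$$b\ge(1-o(1))\,K\ln(1+m/K).$$

*Proof.* Fix $\eta\in(0,1)$ and consider any $n$ with $\eta K\le n\le(1-\eta)m$. All estimates below are uniform in $n$. Put $\bar d=n/\sqrt K$ and $\nu=R/\bar d$. Both are at least $\eta\sqrt K$.

Draw $\theta$ from the law $\mathrm{Beta}(1,\nu-1)$, independently of the seed and of $Q$. Put each item of $I\setminus Q$ in $A$ independently with probability $\theta$. The pair $(Q,Q\cup A)$ has $d=|A|$ and $D=d/(n+d)$, and $\mathbb Ed=\bar d$. We bound the error of $d^*=n(1-\widetilde J)$, as an estimate of $d$, from both sides.

*From above.* By assumption,
$$\mathbb E(d^*-nD)^2\le n^2\,\mathbb ED/K\le n\bar d/K=n^2K^{-3/2}.$$
Moreover, $0\le d-nD\le d^2/n$. The $k$-th factorial moment of $d$ is at most $R^k\,\mathbb E\theta^k\le k!\,\bar d^{\,k}$, so $\mathbb E(d^2/n)^2=O(\bar d^{\,4}/n^2)=O(n^2K^{-2})$. By Minkowski's inequality,
$$\mathbb E(d^*-d)^2\le(1+o(1))\,n\bar d/K. \tag{13}$$

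*From below.* Given the view, $\theta$ has a beta law whose parameters sum to $\nu+v$. Its conditional variance is therefore $\mathbb E[\theta(1-\theta)\mid\text{view}]/(\nu+v)$. The invisible part of $A$ has size $\mathrm{Bin}(R-v,\theta)$. The law of total variance gives
$$\operatorname{Var}(d\mid\text{view})=(R-v)\,\frac{\nu+R}{\nu+v}\;\mathbb E[\theta(1-\theta)\mid\text{view}].$$
Now $\theta$ is independent of $v$, and $\mathbb E\,\theta(1-\theta)=(\nu-1)/(\nu(\nu+1))$. The function $v\mapsto(R-v)/(\nu+v)$ is convex. Since $d^*$ is a function of the view, Jensen's inequality yields
$$\mathbb E(d^*-d)^2\ge\frac{\nu-1}{\nu+1}\;\bar d\;\frac{1-q_n}{q_n+1/\bar d}. \tag{14}$$

Comparing (13) and (14), we get $1-q_n\le(1+o(1))\big(nq_n/K+K^{-1/2}\big)$. Thus
$$q_n\ge(1-o(1))\,\frac K{K+n}.$$

It remains to sum over $n$. Let $g=K\ln(1+m/K)\le\sum_{n<m}K/(K+n)$. The terms with $n<\eta K$ contribute at most $\eta K+1$ to this sum. The terms with $n>(1-\eta)m$ are the smallest ones, and contribute at most a fraction $\eta$ of it. By (12),
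$$b\ge(1-o(1))\big((1-\eta)g-\eta K-1\big).$$
As $K\le g/\ln(1+\gamma)$ and $\eta$ is arbitrary, the lemma follows. □

Let $\mathrm{risk}(m,b)$ be the infimum of all $r$ for which some OR fingerprint of length $b$ on $m$ items, with some estimator, satisfies $\mathbb E(\widetilde J-J)^2\le r(1-J)$ for all pairs.

**Theorem 3.** *Fix $\gamma\in(0,1)$. For $b\le(1-\gamma)m$, let $K$ be the solution of $K\ln(1+m/K)=b$. As $K\to\infty$,*
$$\mathrm{risk}(m,b)=\frac{1+o(1)}{K}.$$
*The upper bound is attained by the open variant of UrnFinger, redrawn until it fits in $b$ bits.*

*Proof.* The function $g(y)=y\ln(1+m/y)$ increases from $0$ to $m$, so $K$ is well defined. Since $\ln(1+x)/x\ge1-x/2$, we have $m/K\ge2\gamma$, and in particular $b\to\infty$.

For $y\le2K$, put $x=m/y\ge\gamma$. Then
$$\frac{y\,g'(y)}{g(y)}=1-\frac{x}{(1+x)\ln(1+x)}\ge\lambda$$
for some $\lambda=\lambda(\gamma)>0$. For any fixed $\tau\in(0,1)$, it follows that
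$$g((1-\tau)K)\le(1-\tau)^\lambda b,\qquad g((1+\tau)K)\ge(1+\tau)^\lambda b .$$

By the second inequality and Lemma 2, no fingerprint of length $b$ achieves $r=1/((1+\tau)K)$ once $K$ is large.

For the upper bound, run the open variant with parameter $(1-\tau)K$. Its length has mean at most $(1-\tau)^\lambda b+1$, and variance at most this mean. By Chebyshev's inequality, it fits in $b$ bits with probability $1-o(1)$. Conditioning on this event multiplies the bound of Theorem 2 by at most $1+o(1)$. We conclude by letting $\tau\to0$. □

As an example, the movielens10M dataset used in [11] has $m=10{,}472$ items. For $b=1024$, the equation gives $K\approx281$, so the leading term of the optimal root mean squared error is $0.06\sqrt{1-J}$.

### 4.3 High-probability guarantees

The constant in Theorem 3 is forced by pairs with $J$ close to 1. The logarithmic factor is also needed for plain additive error around $J=1/2$, where it multiplies the cost of confidence.

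**Theorem 4.** *Let $0<\varepsilon\le1/100$, $0<\delta\le1/64$, $T=\varepsilon^{-2}\ln(1/\delta)$ and $100T\le\ell_{\max}\le m$. Consider the OR fingerprints and estimators such that $\mathbb P[|\widetilde J-J|>\varepsilon]\le\delta$ for every pair with $T\le\ell\le\ell_{\max}$. Their minimum length is*
$$\Theta\big(T\ln(\ell_{\max}/T)\big),$$
*with absolute constants, and the bounded variant of UrnFinger attains this order.*

*Proof.* For the upper bound, take $K=400T$ and $b=\lceil K+4+4K\ln(1+\ell_{\max}/K)\rceil$. Then (5) holds and $s\ge T$. The exponent in (6) increases with $s$, so it is at least
$$\frac{\varepsilon T}{32}\ln(1+100\varepsilon)\ge2\ln(1/\delta).$$
The failure probability is thus at most $7\delta^2\le\delta$.

For the lower bound, restrict the universe so that $m=\ell_{\max}$. Fix $n$ with $T\le n\le m/5$. Under hypothesis $i\in\{0,1\}$, put each item of $I\setminus Q$ in $A$ independently with probability $\theta_i$, where
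$$\theta_0=n/R\le1/4,\qquad\theta_1=(1+20\varepsilon)\,\theta_0 .$$

The mean of $|A|$ is at most $1.2n$. By Chernoff's bound, $|A|$ is within $3\varepsilon n$ of its mean, except with probability $2e^{-2.5\varepsilon^2n}\le\delta$. In that case $J\ge1/(2+3\varepsilon)$ under hypothesis 0, and $J\le1/(2+17\varepsilon)$ under hypothesis 1. These values differ by more than $3\varepsilon$. Comparing $\widetilde J$ with their midpoint gives a test that errs with probability at most $2\delta$ under each hypothesis.

Given the seed and $Q$, the view consists of $v$ independent Bernoulli variables. Each has Kullback–Leibler divergence at most
$$\frac{(\theta_1-\theta_0)^2}{\theta_0(1-\theta_0)}\le540\,\varepsilon^2n/R .$$
By the Bretagnolle–Huber inequality [23, Lemma 2.6], the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$, where KL is the total divergence. Averaging over the seed and $Q$ with Jensen's inequality, we obtain
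$$4\delta\ge\tfrac12\exp(-540\,\varepsilon^2nq_n).$$
Since $\delta\le1/64$, this gives $q_n\ge T/(1080\,n)$. By (12),
$$b\ge\frac T{1080}\ln\frac m{10T}\ge\frac T{2160}\ln\frac mT. \qquad\square$$

## 5 Going Beyond

We address two further questions: *(i)* does an exact constant survive when the universe is much larger than the profiles, and *(ii)* what do our bounds imply for KNN graphs?

### 5.1 Large universes

**Corollary 1.** *Let $K\to\infty$ with $\ln K=o(\ln\ell_{\max})$, and let $m\ge\ell_{\max}$ be arbitrary. The minimum length of an OR fingerprint with $\mathbb E(\widetilde J-J)^2\le(1-J)/K$ for all pairs with $\ell\le\ell_{\max}$ is $(1+o(1))\,K\ln\ell_{\max}$.*

*Proof.* The lower bound is Lemma 2 on a sub-universe of $\ell_{\max}$ items.

For the upper bound, first hash items uniformly to $\lceil K^2\ell_{\max}\rceil$ buckets. Let $D_0$ be the Jaccard distance between the images of the two profiles, and $\ell_0$ the size of their union. Give each item of $P_1\cup P_2$ the weight $1/(\ell_0k)$, where $k$ is the number of these items in its bucket. The weights sum to 1, so by symmetry each has mean $1/\ell$. The total weight of $P_1\triangle P_2$ is at least $D_0$, hence $\mathbb ED_0\le D$.

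Conversely, $D_0$ is at least $1/\ell$ times the number of items of $P_1\triangle P_2$ that are alone in their bucket. Hence $\mathbb E\max(D-D_0,0)\le D/K^2$. Together, these bounds give
$$\mathbb E(D_0-D)^2\le\mathbb E|D_0-D|\le2D/K^2 .$$

Now apply the open variant to the buckets, conditioned on having length at most $(1+o(1))K\ln\ell_{\max}$, as in Theorem 3. By Theorem 2 and Minkowski's inequality, the mean squared error is at most $(1+o(1))D/K$. Increasing $K$ by a factor $1+o(1)$ completes the proof. □

### 5.2 KNN graphs

Consider a set $U$ of users whose profiles have at least $\ell_{\min}$ items, and suppose that every pair satisfies the assumptions of Theorem 1. Let $p$ be the right side of (6) with $s=\min(K,\ell_{\min})$ and $D=1$. With probability at least $1-|U|^2p$, all estimates are within $\varepsilon$ of the true similarities.

In that event, each user's $k$ best neighbors according to $\widetilde J$ have a true average similarity within $2\varepsilon$ of the optimum. The same then holds for the whole graph built by exhaustive search on the fingerprints.

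## 6 Conclusion

Drawing the hash function from an urn makes a single-hash fingerprint depend only logarithmically on profile size, while comparisons still need one AND and one bit count. For mean squared error proportional to $1-J$, the resulting length $K\ln(1+m/K)$ is asymptotically optimal among OR fingerprints when $K\to\infty$ and $m=\Omega(K)$.

For plain additive error, we obtain the optimal order of the length but not its constant. Our results are also purely theoretical: we have not measured UrnFinger on real datasets, and we have not optimized the constants of Theorem 1.
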